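# Tight Bounds on the Number of Iterations of Generalized Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized orthogonal matching pursuit (gOMP) selects $N$ atoms at a time in order to save iterations, yet its standard guarantees allow $K$ iterations for a $K$-sparse signal whatever the value of $N$. We determine how many iterations it needs when the nonzero entries differ by a factor of at most $\gamma$. Let $\delta\in(0,1)$ bound the restricted isometry constant, and put $\kappa=\frac{1+\delta}{1-\delta}$ and $\rho=1-\kappa^{-1/2}$. For all $K,N,\delta$ and $\gamma\ge\sqrt2$, the worst-case number of iterations is, up to absolute constants,
$$\frac{\kappa K}{N}+\min\Big\{K,\ 1+\frac{\ln(2+\gamma^2K/\sqrt\kappa)}{\ln(1/\rho)}\Big\}.$$
When the logarithmic term dominates, we find its leading constant as $\delta\to0$ and as $\delta\to1$. In the latter limit gOMP needs exactly twice as many iterations as the conjugate gradient rate predicts. We also find the exact noise level up to which the support is captured, and the cost in iterations of approaching that level.

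## I. Introduction

Compressed sensing seeks a vector $\mathbf x\in\mathbb R^n$ with at most $K$ nonzero entries from $m$ measurements
$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf n,$$
where $\mathbf n$ is noise. Two families of reconstruction methods are in common use.

*1) Convex Relaxation:* These methods minimize the $\ell_1$ norm. They are usually analysed through the restricted isometry property (RIP) [1].

**Definition 1.** The RIP constant $\delta_s$ is the least $\delta$ such that $(1-\delta)\|\mathbf z\|_2^2\le\|\mathbf\Phi\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2$ for all $s$-sparse $\mathbf z$.

*2) Greedy Pursuits:* Orthogonal matching pursuit (OMP) adds one atom to the support in each iteration, and gOMP [2], [3] adds $N$. The condition for noiseless recovery by gOMP in $K$ iterations has been relaxed from $\delta_{NK}<\frac{\sqrt N}{\sqrt K+3\sqrt N}$ in [2], to $\delta_{NK}<\frac{\sqrt N}{\sqrt K+2\sqrt N}$ or $\delta_{NK+1}<\frac{\sqrt N}{\sqrt K+\sqrt N}$ by Satpathi, Das and Chakraborty [4], and to $\delta_{NK+1}<\sqrt{\frac N{K+N}}$ in [5], [6]. Following Zhang's analysis of OMP [7], it was shown in [8], [9] that $\max\{K,8K/N\}$ iterations suffice when the RIP constant is below a small absolute constant.

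None of these counts falls below $K$. In their analysis of noise, however, the authors of [4] bound the dynamic range of the signal, assuming $\max|x_i|\le\gamma\min|x_i|$ on the support. They use this to derive a condition on the signal to noise ratio (SNR). This suggests the question studied here: *how many iterations does gOMP need, as a function of $K$, $N$, $\delta$, $\gamma$ and the noise level?*

The closest earlier work is by Xu [8], who asked when $O(K/N)$ iterations suffice. Without noise, under $\delta_{9K}\le1/10$ and a spark condition, he proved the upper bounds $8(\gamma^2+2)K/N$ for $N\le\sqrt K$, and $\lceil(8K/N)\log_2(2K+2)\rceil$ for $N\le 2K/(\gamma^2+2)$. Counts logarithmic in the dynamic range are known for algorithms that also discard atoms, again for small RIP constants [10], [11].

### A. Our contribution in this paper

We answer the question up to absolute constants, for the whole range $0<\delta<1$. For fixed $\delta$ the noiseless answer is $K/N+\min\{K,\ln(\gamma K)\}$. Thus an additive logarithm replaces the factors $\gamma^2$ and $\log K$ of [8], and this logarithm is necessary. Its coefficient grows only like $\sqrt\kappa$, although gOMP has no momentum term. We find this coefficient asymptotically at both ends of the range of $\delta$.

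In presence of noise, the exact threshold for capturing the support is $\|\mathbf n\|_2=\sqrt{1-\delta}\,\min|x_i|$. Noise at a fraction $\nu$ of the threshold costs, in order of magnitude, as much as $1/(1-\nu^2)$ additional nonzero entries.

### B. Organization of the paper

Section II fixes the notation and the quantity to be estimated. Section III treats noiseless measurements and Section IV noisy ones. Sections V and VI contain the discussion and conclusions. Four lemmas are proved in the appendices.

## II. Notations and a brief review of the gOMP algorithm

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $T$ for the support of $\mathbf x\ne0$, and $x_{\min}=\min_{i\in T}|x_i|$. The matrix $\mathbf\Phi_A$ consists of the columns indexed by $A$. The vector $\mathbf x_A$ agrees with $\mathbf x$ on $A$ and vanishes elsewhere. The orthogonal projection onto the range of $\mathbf\Phi_A$ is $\mathbf P_A$, and $\mathbf P_A^\perp$ is the complementary projection. Columns are not assumed to have unit norm. Throughout,
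$$\mu=1-\delta,\qquad L=1+\delta,\qquad\kappa=L/\mu,\qquad\rho=1-\kappa^{-1/2}.$$
We will use the elementary inequalities
$$\rho\ge\delta/2,\qquad \rho\sqrt\kappa\le\frac1{\ln(1/\rho)}\le\sqrt\kappa.\tag{1}$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### B. A brief review of the gOMP algorithm

| Table I: gOMP |
|---|
| **Initialization:** $\Lambda^0=\emptyset$, $\mathbf x^0=0$, $\mathbf r^0=\mathbf y$. For $k=0,1,\dots$ repeat the following. |
| **Identification:** compute $\mathbf c^k=\mathbf\Phi^T\mathbf r^k$ and take its $N$ entries of largest magnitude outside $\Lambda^k$. |
| **Augment:** add their indices to $\Lambda^k$ to obtain $\Lambda^{k+1}$. |
| **Estimate:** let $\mathbf x^{k+1}$ be the least squares solution supported on $\Lambda^{k+1}$. |
| **Update:** $\mathbf r^{k+1}=\mathbf y-\mathbf\Phi\mathbf x^{k+1}=\mathbf P^\perp_{\Lambda^{k+1}}\mathbf y$. |

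Ties are broken arbitrarily. Note that $\mathbf c^k$ vanishes on $\Lambda^k$, and that $|T\cup\Lambda^t|\le K+Nt$.

**Definition 2.** $\mathcal I_\nu=\mathcal I_\nu(K,N,\delta,\gamma)$ is the least $t$ such that $T\subseteq\Lambda^t$ in every run with
$$\delta_{K+Nt}\le\delta,\qquad |T|\le K,\qquad\|\mathbf x\|_\infty\le\gamma x_{\min},\qquad\|\mathbf n\|\le\nu\sqrt\mu\,x_{\min}.$$
The matrix may have any size with $n\ge K+Nt$. If there is no such $t$, then $\mathcal I_\nu=\infty$.

Once $T\subseteq\Lambda^t$, we have $\|\mathbf x-\mathbf x^t\|\le\|\mathbf n\|/\sqrt\mu$. So $\mathcal I_0$ is the worst-case number of iterations for exact noiseless recovery.

Our lower bounds use square matrices whose squared singular values all lie in $[\mu,L]$. These satisfy the RIP of every order, so a run with $T\not\subseteq\Lambda^t$ proves $\mathcal I_\nu>t$. The examples can be enlarged, or made underdetermined, by a direct sum with any matrix having the required RIP. The added columns have zero correlation with every residual.

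## III. Analysis of gOMP

The upper estimates in this section allow any $\nu<1$, so that Section IV can reuse them. Scale so that $x_{\min}=1$, and consider a run with $\delta_{K+Nt}\le\delta$ and $T\not\subseteq\Lambda^t$. Our task is to bound $t$. Put
$$\mathbf e^k=\mathbf x-\mathbf x^k,\qquad\mathbf v^k=\mathbf x_{T\setminus\Lambda^k},\qquad u_k=\|\mathbf v^k\|^2,\qquad\ell_k=\|\mathbf v^k\|_1,$$
$$\mathbf b^k=\mathbf v^k-\mathbf v^{k+1},\qquad\mathbf d^k=\mathbf r^k-\mathbf r^{k+1}.$$
The $\mathbf b^k$ have disjoint supports. The $\mathbf d^k$ are mutually orthogonal, because the projections are nested. We follow the potential
$$E_k=\|\mathbf r^k\|^2-\|\mathbf n\|^2+\mu u_k .$$
It is modelled on the potentials used for accelerated gradient methods [12], with the unselected part of the signal supplying the distance term.

For $k\le t$ we have $u_k\ge1$, hence $\|\mathbf n\|\le\sqrt{\mu u_k}$. Also $\|\mathbf r^k\|\le\|\mathbf\Phi\mathbf v^k+\mathbf n\|\le\sqrt{Lu_k}+\|\mathbf n\|$. Therefore
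$$0<\mu(u_k-\nu^2)\le E_k\le(\sqrt L+\sqrt\mu)^2u_k\le4u_k.\tag{2}$$
Let $\tau_k$ be the smallest of the $N$ magnitudes selected from $\mathbf c^k$, and put
$$\theta_k=\frac{2\tau_k\ell_{k+1}}{E_k},\qquad\omega_k=\frac1{E_{k+1}}-\frac1{E_k}.$$
The number $\theta_k$ controls the correlation left behind on correct atoms, since the selection rule gives
$$\sum_{i\in T\setminus\Lambda^{k+1}}|c^k_ix_i|\le\tau_k\ell_{k+1}=\theta_kE_k/2.\tag{3}$$
The first lemma collects one-step estimates of the kind used in [7]–[9].

**Lemma 1.** For $0\le k<t$:

a) $E_k-E_{k+1}=\|\mathbf d^k\|^2+\mu\|\mathbf b^k\|^2$, and $\|\mathbf d^k\|^2\le\omega_kE_k^2$.

b) $\theta_k^2\le\frac{4L}N\,\omega_k\ell_{k+1}^2$.

c) $(1-\theta_k)E_k\le2\langle\mathbf c^k,\mathbf b^k\rangle\le2\sqrt L\,\|\mathbf d^k\|\|\mathbf b^k\|$.

*Proof.* Part a) follows from Pythagoras' theorem and $E_k-E_{k+1}=\omega_kE_kE_{k+1}$.

On the $N$ new indices, $\mathbf c^k$ agrees with $\mathbf\Phi^T\mathbf d^k$. Hence $N\tau_k^2\le L\|\mathbf d^k\|^2$, which with a) gives b). For the same reason $\langle\mathbf c^k,\mathbf b^k\rangle=\langle\mathbf d^k,\mathbf\Phi\mathbf b^k\rangle$, which gives the second inequality of c).

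Finally, $\mathbf e^k-\mathbf v^k$ is supported on $\Lambda^k$, and $\mathbf r^k-\mathbf\Phi\mathbf e^k=\mathbf n$. Thus
$$2\langle\mathbf c^k,\mathbf v^k\rangle=2\langle\mathbf r^k,\mathbf\Phi\mathbf e^k\rangle=\|\mathbf r^k\|^2+\|\mathbf\Phi\mathbf e^k\|^2-\|\mathbf n\|^2\ge E_k.$$
Subtracting $2\langle\mathbf c^k,\mathbf v^{k+1}\rangle$ and using (3) gives the first inequality of c). ∎

We present two bounds. Theorem 1 gives the order of $\mathcal I_0$, and Theorem 2 concerns its leading constant. Write
$$J=\min\Big\{K,\ 1+\frac{\ln(2+\gamma^2K/\sqrt\kappa)}{\ln(1/\rho)}\Big\}.$$

**Theorem 1.** *For all $K,N\ge1$, $\delta\in(0,1)$ and $\gamma\ge\sqrt2$,*
$$\mathcal I_0\asymp\frac{\kappa K}N+J.$$
*The upper bound holds for all $\gamma\ge1$.*

*Proof of the upper bound.* Let $t_1$ be the last $k\le t$ with $|T\setminus\Lambda^k|\ge2$, and let $t_1=0$ if there is none.

For $t_1<k<t$, exactly one correct index is missing and it is not selected. So $\mathbf b^k=0$ and $\ell_{k+1}^2=u_t$, and Lemma 1c gives $\theta_k\ge1$. By Lemma 1b the number of these $k$ is at most $4Lu_t/(NE_t)$. With (2) this yields
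$$t\le t_1+1+\frac{4\kappa}{N(1-\nu^2)}.\tag{4}$$
It remains to show that
$$t_1\lesssim\kappa K/N+J.\tag{5}$$
Assume $t_1\ge1$. For $k\le t_1$ we have $u_k\ge2$, so (2) gives
$$E_k\ge\mu u_k/2.\tag{6}$$
We need the following consequence of (6).

**Lemma 2.** $\displaystyle\sum_{k<t_1}\omega_k\ell_{k+1}^2\le\frac{8K}\mu$. Hence, by Lemma 1b, $\displaystyle\sum_{k<t_1}\theta_k^2\le\frac{32\kappa K}N$.

*Proof:* In Appendix A.

Call a step $k<t_1$ *good* if $\theta_k\le\frac12$. By Lemma 2, at most $128\kappa K/N$ steps are not good. By Lemma 1c a good step selects a correct index, so there are at most $K$ good steps. We now obtain the logarithmic bound on their number.

*Case $\delta>1/100$.* In a good step, Lemma 1a and 1c give $1\le4\sqrt{L\omega_k}\,\|\mathbf b^k\|$. Suppose an interval $[k',k'')\subseteq[0,t_1)$ contains $h$ good steps. Summing over them, the Cauchy–Schwarz inequality and (6) give
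$$h^2\le16L\,\frac{u_{k'}-u_{k''}}{E_{k''}}\le32\kappa\,\frac{u_{k'}-u_{k''}}{u_{k''}}.$$
With $h=\lceil6\sqrt\kappa\rceil$ this implies $u_{k'}\ge2u_{k''}$.

Divide the good steps into $j$ consecutive groups of size $h$, followed by fewer than $h$ further steps. If $j\ge1$, at least $h$ correct indices are missing at the start of the last full group. Hence $\gamma^2K\ge u_0\ge2^{j-1}\sqrt\kappa$. In all cases the number of good steps is less than
$$(j+1)h\lesssim\sqrt\kappa\,\ln(2+\gamma^2K/\sqrt\kappa).$$
By (1), $\sqrt\kappa\le200/\ln(1/\rho)$ in this case, and (5) follows.

*Case $\delta\le1/100$.* In a good step, Lemma 1a and 1c give
$$E_k-E_{k+1}\ge2\sqrt\mu\,\|\mathbf d^k\|\|\mathbf b^k\|\ge\frac{E_k}{2\sqrt\kappa}\ge\frac{E_k}3.$$
So $\omega_k\ge1/(3E_{k+1})\ge1/(12u_{k+1})$ by (2). By Lemma 2, at most $192K/(\mu N)$ good steps have $\ell_{k+1}^2>Nu_{k+1}/2$. At most $2K/N$ steps select more than $N/2$ correct indices.

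Consider any other good step, and put $\mathbf g=(\mathbf c^k-\mathbf e^k)_{T\cup\Lambda^{k+1}}$. Since $\mathbf\Phi\mathbf e^k=\mathbf P^\perp_{\Lambda^k}\mathbf\Phi\mathbf v^k-\mathbf P_{\Lambda^k}\mathbf n$, we have $\mu\|\mathbf e^k\|^2\le(L+\mu)u_k=2u_k$. The RIP then gives
$$\|\mathbf g\|\le\delta\|\mathbf e^k\|+\sqrt L\|\mathbf n\|\le\tfrac32\delta\sqrt{u_k}+1.$$
At least $N/2$ of the new indices are incorrect, and $\mathbf e^k$ vanishes on them. So $\tau_k\sqrt{N/2}\le\|\mathbf g\|$, and
$$u_{k+1}=\langle\mathbf c^k-\mathbf g,\mathbf v^{k+1}\rangle\le\tau_k\ell_{k+1}+\|\mathbf g\|\sqrt{u_{k+1}}\le2\|\mathbf g\|\sqrt{u_{k+1}}.$$
Thus $\sqrt{u_{k+1}}\le3\delta\sqrt{u_k}+2$.

If $u_{k+1}\ge16$, this gives $u_{k+1}\le36\delta^2u_k\le\rho u_k$, which can happen at most $\ln(\gamma^2K)/\ln(1/\rho)$ times. At most 16 good steps have $u_{k+1}<16$, because each good step lowers $u_k$ by at least 1. As $\kappa<2$ in this case, (5) follows again.

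By (4) and (5), every unsuccessful noiseless run has $t\lesssim\kappa K/N+J$. Since $J\ge1$, the upper bound is proved.

*Proof of the lower bound.* The first term comes from an example with many decoy atoms, of the type used in [13], [14].

**Lemma 3.** $\mathcal I_0\ge\kappa K/(16N)$.

*Proof:* In Appendix B.

For the second term we build a chain of blocks whose norms decay at a rate $q$. The correct atoms of each block have zero correlation until the preceding block has been selected. The following condition ensures that such a chain is compatible with the RIP.

**Definition 3.** A number $q\in(0,1)$ is *admissible* if there are $\sigma\in(0,1)$, $\alpha\in(0,1]$ and $s>0$ such that for all complex $z$ with $|z|=1$, writing $Y=|1-qz|^2$,
$$s(Y+\alpha^2)+\frac{\mu L}s\cdot\frac{(1-\sigma q)^2+(q-\sigma)^2Y/\alpha^2}{|1-\sigma z|^2}<2(1-q^2).\tag{7}$$

**Lemma 4.** Let $q$ be admissible, $N\ge2$ and $\gamma\ge\sqrt2$. Put $D=\min\{N/3,\ (1-q^2)K/2\}$. Then
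$$\mathcal I_0\ge\min\Big\{\lfloor K/2\rfloor,\ \frac{\ln(\gamma^2D)}{2\ln(1/q)}\Big\}.$$

*Proof:* In Appendix C.

**Lemma 5.** a) Every $q$ with $0<q<\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\frac\rho{2-\rho}$ is admissible. This includes all positive $q\le\max\{\rho^2,\rho/2\}$.

b) For each fixed $\lambda>1$, the number $q=1-\lambda/\sqrt\kappa$ is admissible for all sufficiently large $\kappa$.

*Proof:* In Appendix D.

We deduce that $\mathcal I_0\gtrsim J$. This is immediate if $N=1$ or $K\le3$, since $\mathcal I_0\ge\lceil K/N\rceil$. Otherwise apply Lemma 4 with $q^2=\min\{\rho^4,1-2/K\}$. Then $D\ge2/3$, so $\gamma^2D\ge4/3$.

If $q^2=1-2/K$, then $2\ln(1/q)\le4/K$ and $\mathcal I_0\gtrsim K\ge J$.

If $q=\rho^2$, then $1-q^2\ge\kappa^{-1/2}$, so $K/\sqrt\kappa\le D(2+3K/N)$. It follows that
$$\ln(2+\gamma^2K/\sqrt\kappa)\le\ln\big(4\gamma^2D(1+K/N)\big)\le6\ln(\gamma^2D)+K/N.$$
By (1), Lemma 3 and Lemma 4,
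$$J\le1+\frac{\sqrt\kappa K}N+\min\Big\{K,\frac{6\ln(\gamma^2D)}{\ln(1/\rho)}\Big\}\lesssim\mathcal I_0.\qquad∎$$

The next theorem concerns the regime in which the logarithm dominates. One example is $N=K\to\infty$ with $\gamma$ fixed.

**Theorem 2.** *Fix $\delta\in(0,1)$ and put $H=\ln(\gamma\sqrt K)$. Let $K$, $N$ and $\gamma\ge\sqrt2$ vary so that $H\to\infty$, $K/N=o(H)$ and $H=o(K)$. Then*
$$\frac{1-\varepsilon(\delta)}{\ln(1/\rho)}\le\liminf\frac{\mathcal I_0}H\le\limsup\frac{\mathcal I_0}H\le\frac1{\ln(1/\rho)},$$
*where $\varepsilon(\delta)\le\frac12$, and $\varepsilon(\delta)\to0$ both as $\delta\to0$ and as $\delta\to1$.*

*Proof.* When $\theta_k=0$, Lemma 1 contracts $E_k$ by a factor $\rho$. We need almost $\rho^2$ per step, and obtain it by treating several steps together.

**Lemma 6.** If $B\ge1$, $j\ge0$ and $j+B\le t$, then
$$E_{j+B}\le E_j\Big(\rho^{2B-1}+4\sum_{k=j}^{j+B-1}\theta_k\Big).$$

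To prove the lemma, relabel the steps so that $j=0$. Put
$$\mathbf d=\sum_{k=0}^{B-1}(-\rho)^{-k}\mathbf d^k,\qquad\mathbf b=\sum_{k=0}^{B-1}(-\rho)^{-k}\mathbf b^k,$$
$$S=\sum_{k=1}^{B-1}\rho^{-2k}E_k,\qquad\Theta=\sum_{k=0}^{B-1}\theta_k.$$
Since $\mathbf b$ is supported on $\Lambda^B$, we have $\langle\mathbf r^B,\mathbf\Phi\mathbf b\rangle=0$. Summation by parts gives
$$\langle\mathbf d,\mathbf\Phi\mathbf b\rangle=\langle\mathbf c^0,\mathbf b\rangle+(1+\rho)\sum_{k=1}^{B-1}(-\rho)^{-k}\langle\mathbf c^k,\mathbf b\rangle.$$
In $\langle\mathbf c^k,\mathbf b\rangle$ the terms $\mathbf b^i$ with $i<k$ contribute nothing. We bound the term $i=k$ by Lemma 1c and the terms $i>k$ by (3):
$$\begin{aligned}2(-\rho)^{-k}\langle\mathbf c^k,\mathbf b\rangle&\ge\rho^{-2k}(1-\theta_k)E_k-\rho^{2-2B}\theta_kE_k\\&\ge\rho^{-2k}E_k-2\rho^{2-2B}\theta_kE_0.\end{aligned}$$
Hence
$$2\langle\mathbf d,\mathbf\Phi\mathbf b\rangle\ge E_0+(1+\rho)S-4\rho^{2-2B}\Theta E_0.\tag{8}$$
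On the other hand $(1-\rho)\sqrt L=\sqrt\mu$. By the RIP, orthogonality and Lemma 1a,
$$\begin{aligned}2(1-\rho)\langle\mathbf d,\mathbf\Phi\mathbf b\rangle&\le\|\mathbf d\|^2+\mu\|\mathbf b\|^2=\sum_{k=0}^{B-1}\rho^{-2k}(E_k-E_{k+1})\\&=E_0+(1-\rho^2)S-\rho^{2-2B}E_B.\end{aligned}\tag{9}$$
Multiply (8) by $1-\rho$ and compare with (9). The terms in $S$ cancel, leaving $E_B\le\rho^{2B-1}E_0+4(1-\rho)\Theta E_0$. This proves Lemma 6.

Now take an unsuccessful run with $t=\mathcal I_0-1$. By (4) and (5), $\mathcal I_0\le t_1+O(1)$ and $t_1=O(H)$. We may assume $t_1\ge1$, so that $E_{t_1}\ge\mu$ by (6). Also $E_0\le4\gamma^2K$ by (2).

Fix $B$, apply Lemma 6 to consecutive windows in $[0,t_1]$, and take logarithms:
$$(2B-1)\Big\lfloor\frac{t_1}B\Big\rfloor\ln\frac1\rho\le\ln\frac{4\gamma^2K}\mu+4\rho^{1-2B}\sum_{k<t_1}\theta_k.$$
By Lemma 2 the last sum is at most $\sqrt{32\kappa Kt_1/N}=o(H)$. The right side is therefore $2H+o(H)$. Taking the upper limit and then letting $B\to\infty$ proves the upper bound.

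For the lower bound, fix an admissible $q$. The hypotheses force $N\to\infty$, and $\ln(K/D)\le K/N+O(1)=o(H)$. Lemma 4 gives $\liminf\mathcal I_0/H\ge1/\ln(1/q)$. Define
$$1-\varepsilon(\delta)=\sup_{q\text{ admissible}}\frac{\ln(1/\rho)}{\ln(1/q)}$$
and apply Lemma 5. The choice $q=\rho^2$ gives $\varepsilon(\delta)\le\frac12$. The choice $q=\rho/2$ gives the limit as $\delta\to0$. The choice $q=1-\lambda/\sqrt\kappa$, with $\lambda>1$ arbitrary, gives the limit as $\delta\to1$. ∎

## IV. Analysis in presence of noise

As in [4], success means that the selected set contains the true support. We first measure the noise against the smallest entry of the signal.

**Theorem 3.** *Let $K,N\ge1$, $\delta\in(0,1)$ and $\gamma\ge\sqrt2$. For $0\le\nu<1$,*
$$\mathcal I_\nu\asymp\frac\kappa N\Big(K+\frac1{1-\nu^2}\Big)+J,$$
*and the upper bound holds for all $\gamma\ge1$. For $\nu\ge1$, $\mathcal I_\nu=\infty$.*

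*Proof.* The upper bound is (4) together with (5). For the rest it suffices to show that
$$N\mathcal I_\nu\ge\frac{\kappa\nu^2}{1-\nu^2}\qquad(0<\nu<1).\tag{10}$$
Indeed, $\mathcal I_\nu$ is nondecreasing in $\nu$ and $\frac1{1-\nu^2}=1+\frac{\nu^2}{1-\nu^2}$. So (10) and Theorem 1 give the lower bound, and letting $\nu\to1$ gives the last claim.

Put $M=\lceil\kappa\nu^2/(1-\nu^2)\rceil-1$. We may assume $M\ge1$. Let $\mathbf\Phi$ be diagonal of size $K+M$, with $K$th entry $\sqrt\mu$ and all other diagonal entries $\sqrt L$. Let $x_i=\gamma$ for $i<K$, $x_K=1$, and $x_i=0$ for $i>K$. Define the noise by
$$n_i=0\quad(i<K),\qquad n_K=-\nu^2\sqrt\mu,\qquad n_i=\sqrt{\mu\nu^2(1-\nu^2)/M}\quad(i>K).$$
Then $\|\mathbf n\|=\nu\sqrt\mu$.

The columns are orthogonal, so gOMP selects them in order of their initial correlations. The squared correlation is $\mu^2(1-\nu^2)^2$ at index $K$, and $L\mu\nu^2(1-\nu^2)/M$ at each incorrect index. The latter is strictly larger by the choice of $M$. Thus $T\subseteq\Lambda^t$ forces $Nt\ge M+1$, which proves (10). ∎

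This translates into a condition on $\mathrm{SNR}=\|\mathbf\Phi\mathbf x\|/\|\mathbf n\|$, the measure used in [4].

**Theorem 4.** *Put $S_+=\sqrt{\kappa(K-1)\gamma^2+\kappa}$ and $S_-=\sqrt{\kappa(K-1)\gamma^2+1}$. Under the hypotheses on $\mathbf\Phi$ and $\mathbf x$ in Definition 2, if $\mathrm{SNR}>S_+$ then gOMP captures the support within $\mathcal I_\nu$ iterations, where $\nu=S_+/\mathrm{SNR}$. The condition $\mathrm{SNR}>S_-$ implies no bound on the number of iterations in terms of $K,N,\delta,\gamma$.*

*Proof.* We have $\|\mathbf\Phi\mathbf x\|^2\le L\big((K-1)\gamma^2+1\big)x_{\min}^2=\mu S_+^2x_{\min}^2$. So $\|\mathbf n\|\le\nu\sqrt\mu\,x_{\min}$, which is the first claim. The example proving (10) has $\mathrm{SNR}=S_-/\nu>S_-$, and its iteration count is unbounded as $\nu\to1$. ∎

For $K\ge2$ the two thresholds nearly coincide, since $S_+^2/S_-^2\le1+\frac1{(K-1)\gamma^2}$.

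## V. Discussion

Theorem 1 answers Xu's question in the setting of Definition 2. For fixed $\delta$ and $\gamma\ge\sqrt2$, gOMP always finishes in $O(K/N)$ iterations if and only if $\min\{K,\ln(\gamma K)\}=O(K/N)$. The full speedup therefore persists up to a dynamic range exponential in $K/N$, provided $K/N\gtrsim\ln K$.

Some restriction on $\gamma$ is necessary. If $\gamma$ is large enough, every correct block in Appendix C is a single index. Taking $t=K-1$ there shows that $K$ iterations are needed for every $N\ge2$ and every $\delta>0$. This behaviour was observed numerically in [8].

Exact minimization over suitable subspaces is known to give accelerated rates when each subspace contains the full gradient; see [15], which builds on work of Nemirovski. In gOMP the subspace contains only a truncated gradient. Lemma 2 shows that the truncation spoils only $O(\kappa K/N)$ steps of the whole run.

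Because the objective is quadratic, one might expect the conjugate gradient rate $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, and hence about $\frac12\sqrt\kappa\,H$ iterations for large $\kappa$. Theorem 2 shows that the truth is $\sqrt\kappa\,H$. The extra delay in our example is produced by the incorrect atoms that gOMP retains. The rate $1-\kappa^{-1/2}$ is also the optimal first-order rate for general smooth strongly convex functions [16], [17], although we do not use this fact.

The SNR bound in [4, Theorem 5] has a positive denominator only when $N>\gamma^2K$. The later bound of [5] guarantees $K$ iterations when $\delta_{NK+1}<(K/N+1)^{-1/2}$ and
$$\mathrm{SNR}>\frac{\sqrt2\,(1+\delta_{NK+1})}{1-\sqrt{K/N+1}\;\delta_{NK+1}}\cdot\frac{\|\mathbf x\|}{x_{\min}}.$$
Theorem 4 replaces the first factor by $\sqrt\kappa$ and holds for every $\delta<1$, with the iteration count of Theorem 3.

We have not optimized absolute constants, so the explicit $K$-iteration guarantees remain useful for small $N$. Our RIP order is $K+Nt$. For fixed $\delta$ and $\nu$ this is $O(K)$ when $N\ln(\gamma K)=O(K)$, but it can exceed the order $9K$ used in [8]. For intermediate $\delta$, Theorem 2 determines the leading constant only within a factor of two.

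## VI. Conclusions

We have determined, up to absolute constants, the worst-case number of iterations of gOMP in terms of the sparsity, the number of atoms per step, the RIP constant, the dynamic range and the noise. One part of this count decreases in proportion to $1/N$. The other part is logarithmic in the dynamic range and cannot be removed by increasing $N$. Its exact constant for intermediate $\delta$ remains open.

## Appendix A: Proof of Lemma 2

The estimate is a weighted Hardy inequality of Muckenhoupt's type [18], and we prove it directly. For $i\in T$, let $j(i)$ be the largest $j\le t_1$ with $i\notin\Lambda^j$. Number $T$ as $1,\dots,|T|$ so that $j(i)$ is nondecreasing, and put $U_i=\sum_{l\ge i}x_l^2$. Then $U_i\le u_{j(i)}$.

Expanding $\ell_{k+1}^2$, telescoping the $\omega_k$ and using (6), we get
$$\sum_{k<t_1}\omega_k\ell_{k+1}^2\le\sum_{i,l}\frac{|x_ix_l|}{E_{\min\{j(i),j(l)\}}}\le\frac2\mu\sum_{i,l}\frac{|x_ix_l|}{\max\{U_i,U_l\}}.$$
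Let $f=1/|x_i|$ on the interval $(U_{i+1},U_i]$, which has length $x_i^2$, and let $f=0$ beyond $U_1$. Then $\int_0^\infty f^2=|T|$. The last double sum is at most
$$\int_0^\infty\!\!\int_0^\infty\frac{f(a)f(b)}{\max\{a,b\}}\,da\,db\le\int_0^\infty f(a)^2\int_0^\infty\frac{\sqrt{a/b}}{\max\{a,b\}}\,db\,da=4|T|.$$
Here we used $2f(a)f(b)\le f(a)^2\sqrt{a/b}+f(b)^2\sqrt{b/a}$ and symmetry. ∎

## Appendix B: Proof of Lemma 3

If $\delta<4/5$, then $\kappa<9$ and the bound $\mathcal I_0\ge K/N$ suffices. Assume $\mu\le1/5$ and put $M=\lceil K/(8\mu)\rceil-1$. Since $M+1\ge\kappa K/16$, it suffices to prove $N\mathcal I_0\ge M+1$. We may assume $M\ge1$.

Take disjoint sets $T$ and $W$ of sizes $K$ and $M$, and let $\boldsymbol\epsilon_i$ be the standard basis of $\mathbb R^{T\cup W}$. Define the columns by
$$\boldsymbol\phi_j=\boldsymbol\epsilon_j\quad(j\in W),\qquad\boldsymbol\phi_i=\sqrt{2\mu}\,\boldsymbol\epsilon_i+\frac{4\mu}K\mathbf 1_W\quad(i\in T).$$
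The Gram matrix has eigenvalue $2\mu$ on zero-sum vectors supported on $T$, and eigenvalue $1$ on zero-sum vectors supported on $W$. On the remaining plane it has determinant $2\mu$ and trace $1+2\mu+16\mu^2M/K\le9/5\le L$. So all its eigenvalues lie in $[\mu,L]$.

Let $\mathbf x=\mathbf 1_T$. While only indices of $W$ have been selected, the residual is $\sqrt{2\mu}\,\mathbf 1_T+4\mu\mathbf 1_{W'}$, where $W'$ is the unselected part of $W$. The correlation is $4\mu$ on $W'$, and $2\mu+16\mu^2|W'|/K<4\mu$ on $T$. Hence all of $W$ has been selected by the end of the first iteration that selects a correct index. So $T\subseteq\Lambda^t$ forces $Nt\ge M+K$. ∎

## Appendix C: Proof of Lemma 4

We may assume that the claimed bound exceeds 1. Let $t$ be its ceiling minus one, so that
$$t+1\le K/2,\qquad q^{-2t}\le\gamma^2D.\tag{C.1}$$
We construct a noiseless run with $T\not\subseteq\Lambda^t$. Chains that reveal one coordinate per step are classical in lower bounds for first-order methods [12]. Here we couple such a chain to a second chain of incorrect atoms.

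*Step 1: an infinite Gram operator.* Let $\mathcal H$ be the real Hilbert space with orthonormal basis $p_j,w_j$ $(j\in\mathbb Z)$. Identify $p_j$ with the function $(z^j,0)^T$ and $w_j$ with $(0,z^j)^T$ on $|z|=1$. Let $\mathcal H_k$ be the closed span of the $p_j,w_j$ with $j<k$. With the parameters of Definition 3, put
$$e=\Big(\frac1{1-qz}+\frac{\sigma\bar z}{1-\sigma\bar z},\ \frac{(q-\sigma)\bar z}{\alpha(1-\sigma\bar z)}\Big)^T,\qquad c=s\Big(1,\ \frac\alpha{1-qz}\Big)^T.$$
The first entry of $e$ equals $\frac{1-\sigma q}{(1-qz)(1-\sigma\bar z)}$. The identity
$$\frac{(q-\sigma)\bar z}{(1-q\bar z)(1-\sigma\bar z)}=\frac{q\bar z}{1-q\bar z}-\frac{\sigma\bar z}{1-\sigma\bar z}$$
shows that, pointwise, $c^*e=s(1-q^2)/Y$, which is real.

Multiplied by $s/Y$, condition (7) reads $|c|^2+\mu L|e|^2<(L+\mu)\,c^*e$. With $g=c-\mu e$, this is $|g|^2<(L-\mu)\,g^*e$. Therefore
$$G(z)=\mu\,\mathrm{Id}+\frac{gg^*}{g^*e}$$
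is Hermitian, has its eigenvalues in $[\mu,L]$, and satisfies $Ge=c$. Since $G(\bar z)=\overline{G(z)}$, multiplication by $G$ is a self-adjoint operator on the real space $\mathcal H$, with $\mu\le G\le L$.

Put $\xi=\sum_{j\ge0}q^jp_j$, and $e_k=(qz)^ke$ for $k\ge0$. Expanding the geometric series gives
$$e_k-\xi\in\mathcal H_k,\qquad Ge_k=sq^kp_k+s\alpha\sum_{j\ge k}q^jw_j\ \perp\ \mathcal H_k.\tag{C.2}$$
So $G^{1/2}e_k$ is the component of $G^{1/2}\xi$ orthogonal to $G^{1/2}\mathcal H_k$.

*Step 2: removing the negative indices.* Let $\Pi$ be the orthogonal projection onto $(G^{1/2}\mathcal H_0)^\perp$, and put $\Psi=\Pi G^{1/2}$. For $h\perp\mathcal H_0$,
$$\|\Psi h\|^2=\min_{h'\in\mathcal H_0}\langle G(h+h'),h+h'\rangle\in\big[\mu\|h\|^2,\ L\|h\|^2\big].$$
By Step 1, the component of $\Psi\xi$ orthogonal to $\{\Psi p_j,\Psi w_j:0\le j<k\}$ is $G^{1/2}e_k$. This vector is fixed by $\Pi$, so
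$$\langle\Psi h,G^{1/2}e_k\rangle=\langle h,Ge_k\rangle.\tag{C.3}$$

*Step 3: a finite matrix.* Let $p_*$ be the unit vector along $\sum_{j\ge t}q^jp_j$. Let $V$ be the span of $p_*$ and the $p_j,w_j$ with $0\le j<t$. The signal is
$$\mathbf x=q^{-t}\xi=\sum_{j=0}^{t-1}a_jp_j+a_*p_*,\qquad a_j=q^{j-t},\quad a_*=(1-q^2)^{-1/2}.$$
Choose disjoint index sets $T_j,W_j$ $(0\le j<t)$ and $T_*$ with
$$|T_j|=\lceil a_j^2/\gamma^2\rceil,\qquad|W_j|=N-|T_j|,\qquad|T_*|=\lceil a_*^2/\gamma^2\rceil.$$
By (C.1), $a_j^2/\gamma^2\le N/3\le\lfloor N/2\rfloor$. Hence $|T_j|\le|W_j|$. Also $|W_j|$ is nondecreasing in $j$.

Embed $V$ isometrically in $\mathbb R^n$ by identifying $p_j,w_j,p_*$ with the normalized indicators of $T_j,W_j,T_*$. Let $\mathbf\Phi$ be the orthogonal direct sum of $\Psi|_V$ and the identity on $V^\perp\subset\mathbb R^n$, written in any orthonormal basis of its range. Its squared singular values lie in $[\mu,L]$.

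A block of $\mathbf x$ with norm $a\ge1$ has squared entries $a^2/\lceil a^2/\gamma^2\rceil$. This equals $a^2$ if $a\le\gamma$, and lies in $[\gamma^2/2,\gamma^2]$ otherwise. As $\gamma\ge\sqrt2$, all nonzero entries lie in $[1,\gamma]$. By (C.1), their number is at most
$$t+1+\frac{q^{-2t}}{(1-q^2)\gamma^2}\le K.$$

*Step 4: the run.* Suppose $k<t$ and $\Lambda^k=\bigcup_{0\le j<k}(T_j\cup W_j)$. The selected columns span the vectors $\Psi p_j,\Psi w_j$ $(0\le j<k)$, together with a subspace orthogonal to $\mathbf\Phi V$. Hence $\mathbf r^k=q^{-t}G^{1/2}e_k$. By (C.2) and (C.3), the correlations divided by $sq^{-t}$ are
$$\frac{q^k}{\sqrt{|T_k|}}\ \text{ on }T_k,\qquad\frac{\alpha q^j}{\sqrt{|W_j|}}\ \text{ on }W_j\ \ (k\le j<t),\qquad0\ \text{ elsewhere}.$$
The $N$ values on $T_k\cup W_k$ are strictly larger than all the others, so exactly this block is selected. By induction, $\Lambda^t$ does not meet $T_*$. ∎

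## Appendix D: Proof of Lemma 5

a) Take $\sigma=q$ and $s=\sqrt{\mu L}$, and put $Z=Y/(1-q^2)$. Since $2/s=\sqrt\kappa+1/\sqrt\kappa$, condition (7) becomes
$$Z+\frac1Z+\frac{\alpha^2}{1-q^2}<\sqrt\kappa+\frac1{\sqrt\kappa}.$$
Here $\frac{1-q}{1+q}\le Z\le\frac{1+q}{1-q}$, and $\frac{1+q}{1-q}<\sqrt\kappa$ by assumption. So the condition holds for small $\alpha>0$.

b) Fix $\eta\in(0,\frac12]$ with $4+10\eta<4\lambda$. Take $\sigma=1-\eta$, $\alpha=\sqrt\eta$ and $s=\kappa^{-1/2}$. Multiply (7) by $\sqrt\kappa$ and let $\kappa\to\infty$. Then $q\to1$ and $\kappa\mu L=L^2\to4$, and the right side tends to $4\lambda$.

Put $X=|1-z|^2\in[0,4]$, so that $|1-\sigma z|^2=\eta^2+\sigma X$. The left side tends, uniformly in $z$, to
$$\Big(X+\frac{4\eta^2}{\eta^2+\sigma X}\Big)+\eta+\frac{4\eta X}{\eta^2+\sigma X}.$$
The expression in parentheses is convex in $X$. It equals $4$ at $X=0$ and is at most $4+\eta^2/\sigma\le4+\eta$ at $X=4$. The last term is at most $4\eta/\sigma\le8\eta$. The limit is therefore at most $4+10\eta<4\lambda$, and (7) holds for all large $\kappa$. ∎
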